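# SHARP LIMITS OF GEOMETRY ALIGNMENT FOR MIN-k-PARTITION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mirror descent for relaxed Min-k-Partition requires a choice of Bregman geometry. The Geometry-Aligned KL (GA-KL) divergence makes this choice by minimizing relative smoothness over node-weighted entropies of fixed range. We ask how much is lost by searching only among weighted entropies. For graphs with $N$ nodes, we prove that the worst-case loss against the best of all convex generators is $\Theta(\log k\,\sqrt{\log N})$. Known Grothendieck-type inequalities give only $O(\log k\,\log N)$. For fixed $k$, separable, quadratic, and Bethe-type generators all gain at most a constant factor. The full gain is attained on complete graphs with $\pm1$ weights, by a generator that maximizes over latent Gaussian measures. We also determine, up to constants, every possible relation among the GA-KL value, the optimal value, and the Frank–Wolfe curvature constant. Finally, although the GA-KL value is a semidefinite program, the optimal value is NP-hard to approximate within any constant factor.

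## 1 INTRODUCTION

Min-k-Partition asks for a labeling of a weighted graph with $k$ labels that minimizes the weight of the monochromatic edges. Several recent solvers relax each label to a probability vector and then minimize an indefinite quadratic function (Qiu et al., 2025). Mirror descent is a natural method for this relaxation. Its admissible step size depends on how smooth the objective is relative to the generator of the divergence (Bauschke et al., 2017).

Optimal generators have been studied in neighboring settings. In online linear optimization, minimizing the range of a strongly convex regularizer gives nearly minimax regret (Srebro et al., 2011; Gatmiry et al., 2024). For a nonconvex objective, choosing a generator amounts to choosing a difference-of-convex decomposition. Existing selection methods search among quadratic or polynomial decompositions (Bomze & Locatelli, 2004; Ahmadi & Hall, 2018), and under one cutting-plane criterion quadratic decompositions lose nothing (Pirani, 2026). Kalton et al. (2008) characterize the quadratic forms on a Banach space that admit quadratic, or arbitrary, decompositions. Their conditions control both convex parts, and on $\ell_\infty$ the two notions agree. Relative smoothness controls only one part.

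For graph partitioning, Anonymous (2026) selects the geometry from the input graph. That work minimizes a spectral surrogate for relative smoothness over node-weighted entropies, and builds a graph neural network on the resulting GA-KL divergence. It compares GA-KL with the uniform KL divergence. A comparison with all generators can be derived from integrality gaps for quadratic programming (Nemirovski et al., 1999; Charikar & Wirth, 2004; Alon et al., 2006). For fixed $k$, these bound the loss by $O(\log\chi)$, where $\chi\le N$ is the chromatic number. Those gaps are tight, so this route cannot give a better bound. It also leaves open whether the loss is ever more than a constant.

In this work, we show that the answer is the geometric mean of these two possibilities. Our main contributions are as follows:

- **Near-Optimality of GA-KL.** No generator improves on GA-KL by more than $18\ln k\sqrt{\ln(2\chi+2)}$. Generators that couple at most $s$ nodes at a time gain only $O(s^2\ln k)$.
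- **A Matching Lifted Geometry.** We construct a generator that gains $\Omega(\ln k\sqrt{\ln N})$ on some complete graphs with $\pm1$ weights.
- **All Attainable Gaps.** We describe exactly, up to constants, where the optimal value can lie between the curvature constant and the GA-KL value.
- **Hardness of Unrestricted Selection.** Approximating the optimal value within any constant factor is NP-hard.

## 2 PRELIMINARIES: THE GEOMETRY-SELECTION PROBLEM

Let $W\in\mathbb R^{N\times N}$ be the symmetric adjacency matrix of a graph without loops or isolated vertices. Weights may have either sign. For $k\ge2$, the relaxed objective on the product of simplices $\Delta_k^N$ is
$$f(X)=\tfrac12\operatorname{Tr}(X^\top WX).$$
We write $|\cdot|$ for the Euclidean norm, $C$ for absolute constants, and $\asymp$ for equality up to absolute constant factors.

A *generator* is a continuous convex function $\omega$ on $\Delta_k^N$. Its relative smoothness constant $L(\omega)$ is the least $L$ for which $L\omega-f$ is convex. Its range is $\operatorname{osc}\omega=\max\omega-\min\omega$. Define
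$$\operatorname{cost}(\omega)=L(\omega)\operatorname{osc}\omega,$$
with infinite cost if no such $L$ exists. The cost is unchanged by rescaling $\omega$. It is also the constant in the standard three-point bound: mirror descent with step size $1/L(\omega)$, started at a minimizer of $\omega$, never increases $f$ and satisfies
$$\sum_{m<M}\langle\nabla f(X^{(m)}),X^{(m+1)}-Y\rangle\le\operatorname{cost}(\omega)\qquad\text{for all }M\text{ and }Y\in\Delta_k^N.$$

GA-KL uses $\omega_p(X)=\sum_ip_i\sum_cX_{ic}\ln X_{ic}$. With $P=\operatorname{diag}(p)$, its weights solve
$$\min_{p>0}\ L_p:=\lambda_{\max}(P^{-1/2}WP^{-1/2})\qquad\text{s.t.}\quad\mathbf 1^\top p=N.\tag{1}$$
The constraint says exactly that $\operatorname{osc}\omega_p=N\ln k$. Minimizing the cost therefore extends (1) to arbitrary generators, and we compare
$$\mathcal C_{\rm KL}=\inf_p\operatorname{cost}(\omega_p)\qquad\text{with}\qquad\mathcal C_\star=\inf_\omega\operatorname{cost}(\omega).$$
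A third benchmark is the Frank–Wolfe curvature constant (Jaggi, 2013), which here equals $\mathcal C_f=\max_{X,Y}\operatorname{Tr}((Y-X)^\top W(Y-X))$.

All three quantities reduce to the cube. For a symmetric matrix $Q\in\mathbb R^{n\times n}$, call a continuous function $\omega$ on $[-1,1]^n$ *admissible* if both $\omega(x)$ and $\omega(x)-x^\top Qx$ are convex. Set
$$\mathrm{OPT}(Q)=\max_{x\in[-1,1]^n}x^\top Qx,\qquad\Gamma(Q)=\inf_{\omega\text{ admissible}}\operatorname{osc}\omega,$$
$$\mathrm{SDP}(Q)=\max_{|v_i|\le1}\sum_{i,j}Q_{ij}\langle v_i,v_j\rangle=\min\{\mathbf 1^\top d:\ d\ge0,\ \operatorname{diag}(d)\succeq Q\}.$$
The last equality is semidefinite duality.

**Proposition 2.1 (Reduction to the cube).** *For every $Q$, $\mathrm{OPT}(Q)\le\Gamma(Q)\le\mathrm{SDP}(Q)$. For every graph, a solution of (1) attains $\mathcal C_{\rm KL}$, and*
$$\mathcal C_{\rm KL}=\tfrac{\ln k}{2}\,\mathrm{SDP}(W),\qquad\tfrac14\Gamma(W)\le\mathcal C_\star\le\tfrac12\Gamma(W),\qquad2\,\mathrm{OPT}(W)\le\mathcal C_f\le4\,\mathrm{OPT}(W).$$
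*Restricting to smooth, strongly convex generators does not change $\mathcal C_\star$.*

We also use the following bound of Nemirovski et al. (1999), valid for every symmetric $Q$:
$$\mathrm{SDP}(Q)\le2\ln(2n^2)\,\mathrm{OPT}(Q).\tag{2}$$

## 3 NEAR-OPTIMALITY OF THE GA-KL DIVERGENCE

### 3.1 Comparison with All Generators

The bound $\Gamma\ge\mathrm{OPT}$ tests a generator along one segment. A random direction whose coordinates are usually small can be tested many times.

**Lemma 3.1 (Repeated testing).** *Let $u$ be a random vector in $[-1,1]^n$, and let $\beta\in(0,1]$ satisfy $\mathbb E|u_i|\le\beta$ for all $i$. Then*
$$\Gamma(Q)\ge\frac{\mathbb E[u^\top Qu]}{3\beta}.$$

Before each test, the proof shrinks the coordinates on which $u$ is large and slightly expands the others. This rearrangement has mean zero, so it cannot lower the expected value of a convex generator. It leaves room for about $1/\beta$ tests. Truncated Gaussian rounding has $\beta\asymp1/\sqrt{\ln N}$ at worst, which recovers the square root of the usual logarithmic loss.

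**Theorem 3.2 (Universal near-optimality).** *Let $\kappa=\mathrm{SDP}(-W)/\mathrm{SDP}(W)$. Then*
$$\mathrm{SDP}(W)\le9\sqrt{\ln(2\kappa+4)}\ \Gamma(W).$$
*Moreover, $\kappa\le\chi-1$, and $\kappa\le1$ for nonnegative weights. In particular,*
$$\mathcal C_{\rm KL}\le18\ln k\,\sqrt{\ln(2\chi+2)}\ \mathcal C_\star.$$

### 3.2 Comparison with Generators of Bounded Order

A generator has *order $s$* if it is a sum of continuous functions that each depend on at most $s$ nodes. The summands need not be convex. Separable generators have order one. Quadratic generators, and generators built from node and edge terms as in Bethe-type entropies, have order two. Polynomials of degree $s$ have order $s$.

**Theorem 3.3 (Bounded order gives bounded gain).** *Every generator $\omega$ of order $s$ satisfies $\mathcal C_{\rm KL}\le Cs^2\ln k\cdot\operatorname{cost}(\omega)$.*

**Remark 3.4 (The factor $\ln k$).** For an optimal dual vector $d$, the generator $\frac12\sum_id_i|X_{i,:}|^2$ has cost at most $\mathrm{SDP}(W)/2$. The factor $\ln k$ is thus easy to gain. A gain that grows with $N$ requires unbounded order.

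Proofs for Sections 2 and 3 are given in Appendix A.

## 4 LIFTED GEOMETRIES THAT OUTPERFORM GA-KL

### 4.1 Design of the Lifted Generator

We seek a convex function with small range on the cube and large curvature along the image of a matrix $A\in\mathbb R^{n\times r}$. The construction has three ingredients.

(i) **Latent states.** A state is a finite list $\theta=(m,w_1,\dots,w_J)$ of vectors in $\mathbb R^r$, with $J\ge0$, such that $\Sigma_\theta=I-\sum_jw_jw_j^\top\succeq0$. Put $|\theta|^2=|m|^2+\sum_j|w_j|^2$ and $Z_\theta\sim\mathcal N(m,\Sigma_\theta)$.

(ii) **Readouts.** Fix Borel maps $a,b:\mathbb R^r\to\mathbb R^n$, and put $\phi=A^\top a$ and $\psi=A^\top b$. We require that $a$ grows at most linearly, that $\|b(w)\|_1\le|w|/8$, and that $\phi$ is continuously differentiable with bounded Jacobian. Let $D_\theta$ be the expected Jacobian of $\phi$ at $Z_\theta$.

(iii) **Maximization.** For $x\in\mathbb R^n$, define
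$$\omega(x)=\sup_\theta F_\theta(x),\qquad F_\theta(x)=\mathbb E\langle a(Z_\theta),x\rangle+\sum_j\langle b(w_j),x\rangle^2-\tfrac18|\theta|^2.\tag{3}$$

Each $F_\theta$ is convex, and $\sum_j|w_j|^2\le r$. Hence $\omega$ is finite and convex, with at most quadratic growth. Throughout, $\xi$ denotes a standard normal scalar.

**Theorem 4.1 (Curvature of the lifted generator).** *There is $\delta>0$ such that, for all $x\in\mathbb R^n$, all states $\theta$, and all $|y|\le\delta$,*
$$\mathbb E\,\omega(x+\xi Ay)\ge F_\theta(x)+g_\theta(y),\qquad g_\theta(y):=|\Sigma_\theta^{1/2}D_\theta^\top y|^2+\sum_j\langle\psi(w_j),y\rangle^2.$$

The first term comes from splitting the latent Gaussian into narrower Gaussians whose means follow $\xi$. This is the basic step of stochastic localization (Eldan, 2013). The second term supplies curvature in the directions where the latent variance has already been spent. If $\phi$ and $\psi$ are the same multiple of the identity, then $g_\theta$ does not depend on $\theta$.

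### 4.2 Sharpness and Attainable Gaps

When the rows of $A$ form a net of the sphere, (3) yields a matrix with $\mathrm{OPT}=O(1)$, $\Gamma=O(\sqrt r)$, and $\mathrm{SDP}\ge r$ in dimension $e^{O(r)}$. Sparse random rows and Lemma 3.1 yield a matrix with $\mathrm{OPT}=O(1)$ and $\Gamma=\Omega(r)$. Together, these examples give every possible behavior.

**Theorem 4.2 (All attainable gaps).** *Let $N\ge3$, and let $\lambda,\mu\ge1$ satisfy*
$$\mu\le\sqrt{\ln N},\qquad\lambda\mu\le\ln N.\tag{4}$$
*Then some complete graph on $N$ nodes with $\pm1$ weights has*
$$\Gamma(W)\asymp\lambda\,\mathrm{OPT}(W),\qquad\mathrm{SDP}(W)\asymp\mu\,\Gamma(W).$$
*Conversely, on every graph the ratios $\lambda=\Gamma/\mathrm{OPT}$ and $\mu=\mathrm{SDP}/\Gamma$ are at least one and satisfy (4) up to absolute constant factors.*

Proposition 2.1 now gives the answer to our question.

**Corollary 4.3 (Worst-case loss of GA-KL).** *For all $N\ge3$ and $k\ge2$, with suprema over graphs on $N$ nodes,*
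$$\sup_W\frac{\mathcal C_{\rm KL}}{\mathcal C_\star}\asymp\ln k\,\sqrt{\ln N},\qquad\sup_W\frac{\mathcal C_\star}{\mathcal C_f}\asymp\ln N.$$

By Theorem 3.3, on the extremal graphs every quadratic generator is worse than the optimum by a factor $\Omega(\sqrt{\ln N})$, even though the objective is quadratic. Proofs for this section are given in Appendix B.

## 5 COMPLEXITY OF GEOMETRY SELECTION

The value of (1) can be computed to any prescribed accuracy by semidefinite programming. By Theorem 3.2, it approximates $\mathcal C_\star$ within $O(\sqrt{\ln N})$ after rescaling. No efficient replacement for this surrogate achieves a constant factor unless $\mathrm P=\mathrm{NP}$.

**Theorem 5.1 (Hardness of the optimal cost).** *For every $\varepsilon>0$, it is NP-hard to distinguish rationally weighted graphs with $\mathrm{OPT}(W)\ge1$ from those with $\Gamma(W)\le\varepsilon$. Consequently, for every $k\ge2$, it is NP-hard to approximate $\mathcal C_\star$ within any constant factor.*

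Hardness results for $\mathrm{OPT}$ (Arora et al., 2005) do not yield this statement, since a small $\mathrm{OPT}$ is compatible with a logarithmically larger $\Gamma$. The reduction must exhibit a generator of small range for every negative instance. Appendix C obtains one from a second choice of readouts in (3).

## 6 CONCLUSION

We determined how far GA-KL can be from the best Bregman geometry under its own selection criterion. For fixed $k$, it is optimal up to constants among generators of bounded order, and its worst-case loss among all generators is $\Theta(\sqrt{\log N})$. The unrestricted optimum is hard to approximate within any constant. These results concern the certified smoothness–range product, and make no claim about partition quality or running time. Whether a generator with the full gain can have efficiently computable mirror steps remains open.

## AI USE STATEMENT

This paper, including its proofs, was written by a language model. It reports no experiments.

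## A PROOFS FOR NEAR-OPTIMALITY

If $\omega$ is admissible for $Q$ and $x\pm u$ lie in the cube, then
$$\tfrac12\big(\omega(x+u)+\omega(x-u)\big)\ge\omega(x)+u^\top Qu.\tag{5}$$

### A.1 Proof of Proposition 2.1

*Proof.* Taking $x=0$ in (5) gives $\mathrm{OPT}\le\Gamma$. For dual feasible $d$, the function $\sum_id_ix_i^2$ is admissible, so $\Gamma\le\mathrm{SDP}$.

For $x\in[-1,1]^N$, let $X(x)$ have rows $(\frac{1+x_i}2,\frac{1-x_i}2,0,\dots,0)$. Then $f(X(x))=\frac14x^\top Wx+\text{const}$. For any generator of finite cost, $4L(\omega)\omega(X(x))$ is therefore admissible, and $\Gamma(W)\le4\mathcal C_\star$.

Conversely, let $\sigma$ be uniform on $\{\pm1\}^k$. Then $X\sigma\in[-1,1]^N$ and $f(X)=\frac12\mathbb E(X\sigma)^\top W(X\sigma)$. If $\omega$ is admissible, the generator $\frac12\mathbb E\,\omega(X\sigma)$ has cost at most $\frac12\operatorname{osc}\omega$. The same averaging applied to $(Y-X)\sigma\in[-2,2]^N$ gives $\mathcal C_f\le4\,\mathrm{OPT}$. The pair $X(x),X(-x)$ gives $\mathcal C_f\ge2\,\mathrm{OPT}$.

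If the rows of $D$ sum to zero and $X$ is positive, then
$$\sum_cD_{ic}^2/X_{ic}\ge\|D_{i,:}\|_1^2\ge2|D_{i,:}|^2.$$
Comparing Hessians gives $L(\omega_p)\le L_p/2$. The Hessians of $\omega_p(X(x))$ and $f(X(x))$ at $x=0$ are $P$ and $W/2$, so equality holds. Thus $\operatorname{cost}(\omega_p)=\frac12NL_p\ln k$ when $\mathbf 1^\top p=N$. Now $L_p$ is the least $L$ with $LP\succeq W$. Every dual feasible $d$ is positive, since $W$ has zero diagonal and no zero row. Hence $N\min_pL_p=\mathrm{SDP}(W)$.

Finally, let $\Xi$ have a smooth density compactly supported in the relative interior of $\Delta_k^N$. The generator
$$(1-\epsilon)^{-2}\,\mathbb E\,\omega\big((1-\epsilon)X+\epsilon\Xi\big)+\epsilon\|X\|_F^2$$
is smooth and strongly convex. Its smoothness constant is at most $L(\omega)$, and its range is at most $(1-\epsilon)^{-2}\operatorname{osc}\omega+\epsilon N$. Let $\epsilon\to0$. □

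### A.2 Proof of Lemma 3.1

*Proof.* Put $q=\mathbb E[u^\top Qu]$, and assume $q>0$. Let $\omega$ be admissible, and let $h(R)=\max_{\|x\|_\infty\le R}\omega(x)$. Fix $R\le1/(1+\beta)$ and a point $x$ attaining $h(R)$. Define
$$z_i=x_i\big(1-|u_i|+\mathbb E|u_i|\big).$$
Then $\mathbb Ez=x$, and
$$|z_i\pm Ru_i|\le R(1-|u_i|+\beta)+R|u_i|=R(1+\beta).$$
By (5) and Jensen's inequality,
$$h\big(R(1+\beta)\big)\ge\mathbb E\,\omega(z)+R^2q\ge h(R)+R^2q.$$
Summing over $R=(1+\beta)^{-j}$ for $j\ge1$ gives $\operatorname{osc}\omega\ge q/(2\beta+\beta^2)\ge q/(3\beta)$. □

### A.3 Proof of Theorem 3.2

*Proof.* We apply Lemma 3.1 to the truncated Gaussian rounding used by Charikar & Wirth (2004) and Alon et al. (2006). Since $W$ has zero diagonal, $S=\mathrm{SDP}(W)>0$ is attained by unit vectors $v_i$. Let $g$ be a centered Gaussian vector with $\mathbb Eg_ig_j=\langle v_i,v_j\rangle$. Put
$$\delta=\frac1{2\kappa+4},\qquad t=\sqrt{2\ln(1/\delta)}>1.$$
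Let $\bar g_i$ be $g_i$ clipped to $[-t,t]$. Write $\bar g_i=\alpha g_i+e_i$, where
$$\alpha=\mathbb E\bar g_ig_i=\Pr(|g_i|\le t)\ge1-\delta.$$
Then $\mathbb Ee_ig_j=\langle v_i,v_j\rangle\,\mathbb Ee_ig_i=0$. If $\varphi$ is the standard normal density, then
$$\mathbb Ee_i^2\le\mathbb E(\bar g_i-g_i)^2=2\int_0^\infty s^2\varphi(t+s)\,ds\le e^{-t^2/2}=\delta.$$
Viewing the $e_i$ as vectors in $L^2$ gives $\mathbb Ee^\top We\ge-\delta\kappa S$. Therefore
$$\mathbb E\,\bar g^\top W\bar g\ge(1-2\delta-\delta\kappa)S=S/2.$$
Lemma 3.1 with $u=\bar g/t$ and $\beta=1/t$ yields $\Gamma(W)\ge S/(6t)$. Since $6\sqrt2<9$, the first claim follows.

Fix a proper coloring with $\chi$ colors, and represent the colors by the unit vertices of a regular simplex. Tensoring a solution for $-W$ with these vectors multiplies every edge inner product by $-1/(\chi-1)$. Thus $\kappa\le\chi-1$. For nonnegative weights, $\mathrm{SDP}(-W)\le\sum_{i,j}W_{ij}=S$. The bound on $\mathcal C_{\rm KL}$ follows from Proposition 2.1. □

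### A.4 Proof of Theorem 3.3

*Proof.* Restriction to the points $X(x)$ preserves order. It suffices to show $\mathrm{SDP}(W)\le Cs^2\operatorname{osc}\omega$ for every admissible $\omega$ of order $s$.

Let $\rho$ be the probability density proportional to $(1-4z^2)_+^3$. Let $H$ be the Hessian at $y=0$ of
$$y\mapsto\int\omega(z)\prod_i\rho(z_i-y_i)\,dz.$$
Admissibility gives $H\succeq0$ and $H\succeq2W$.

Put $\rho_t=\rho-t\rho'+\frac12t^2\rho''$, which has integral one. Near the endpoints $\pm\frac12$, we have $(\rho')^2\le2\rho\rho''$, so $\rho_t\ge0$ there for all $t$. On the rest of its support, $\rho$ is bounded below. Hence $\rho_t$ is a probability density for $|t|\le t_0$, where $t_0>0$ is absolute.

For $x\in\{\pm1\}^N$, consider
$$G(t)=\int\omega(z)\prod_i\rho_{tx_i}(z_i)\,dz.$$
In each summand of $\omega$, all but at most $s$ factors integrate to one. Thus $G$ is a polynomial of degree at most $2s$. Its range on $[-t_0,t_0]$ is at most $\operatorname{osc}\omega$. Also $G''(0)=x^\top Hx$, because $\rho_t(z)$ is the second-order Taylor polynomial of $\rho(z-t)$. Two applications of Bernstein's inequality for polynomials give $x^\top Hx\le Cs^2\operatorname{osc}\omega$.

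Nesterov (1998) proved $\mathrm{SDP}(H)\le\frac\pi2\max_{x\in\{\pm1\}^N}x^\top Hx$ for $H\succeq0$. Since $2\,\mathrm{SDP}(W)\le\mathrm{SDP}(H)$, the claim follows. □

## B PROOFS FOR LIFTED GEOMETRIES

### B.1 Proof of Theorem 4.1

*Proof.* Write $\Sigma=\Sigma_\theta$, $D=D_\theta$, and $s=|\Sigma^{1/2}D^\top y|^2$. The Jacobian of $\phi$ is bounded, so we can choose $\delta$ to ensure $s\le1/4$ for every state. Put $h=2\Sigma D^\top y$. Then $hh^\top\preceq4s\Sigma\preceq\Sigma$, and $|h|^2\le4s$ because $\Sigma\preceq I$. Consequently,
$$\theta_\xi=(m+\xi h,w_1,\dots,w_J,h)$$
is a state for every $\xi$. We use $\omega\ge F_{\theta_\xi}$ and estimate the three terms of (3).

Let $Z'=m+\xi h+(\Sigma-hh^\top)^{1/2}G$, where $G$ is an independent standard Gaussian vector. Given $\xi$, it has the law of $Z_{\theta_\xi}$. Unconditionally, it has the law of $Z_\theta$. Gaussian integration by parts gives $\mathbb E[\xi\phi(Z')]=Dh$, so
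$$\mathbb E\langle a(Z'),x+\xi Ay\rangle=\mathbb E\langle a(Z_\theta),x\rangle+2s.$$
For each $j$,
$$\mathbb E\langle b(w_j),x+\xi Ay\rangle^2=\langle b(w_j),x\rangle^2+\langle\psi(w_j),y\rangle^2,$$
and the additional square involving $b(h)$ is nonnegative. Finally,
$$\tfrac18\mathbb E|\theta_\xi|^2=\tfrac18\big(|\theta|^2+2|h|^2\big)\le\tfrac18|\theta|^2+s.$$
Combining these estimates gives $\mathbb EF_{\theta_\xi}(x+\xi Ay)\ge F_\theta(x)+g_\theta(y)$. □

For later use, the bound on $b$ implies
$$F_\theta(x)\le2\,\mathbb E\|a(Z_\theta)\|_1-\tfrac1{16}|\theta|^2\qquad\text{for }\|x\|_\infty\le2.\tag{6}$$

### B.2 From Subspaces to Graphs

Let $E\subseteq\mathbb R^n$ be a subspace with orthogonal projection $\Pi$, and let $q$ be a positive semidefinite quadratic form on $E$. Define $Q$ by
$$x^\top Qx=q(\Pi x)-M|x-\Pi x|^2.\tag{7}$$
Penalizing the complement of a subspace and replicating variables are standard devices for integrality gaps (Alon et al., 2006; Arora et al., 2005; Khot & O'Donnell, 2009). The next two lemmas adapt them to $\Gamma$.

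**Lemma B.1 (Extension from a subspace).** *Let $\omega$ be convex on $\mathbb R^n$, with at most quadratic growth and with range at most $R$ on $[-2,2]^n$. Suppose that, for some $\delta>0$,*
$$\mathbb E\,\omega(x+\xi u)\ge\omega(x)+q(u)\qquad\text{for all }x\in[-2,2]^n\text{ and }u\in E\text{ with }|u|\le\delta.$$
*If $M\ge C_0nR$, where $C_0$ is an absolute integer constant, then $\Gamma(Q)\le2R$.*

*Proof.* Let $\tilde\omega$ be the convolution of $\omega$ with the $n$-fold product of a fixed smooth density supported in $[-1,1]$. On the unit cube, $\tilde\omega$ has range at most $R$ and inherits the displayed inequality.

Fix a point of the unit cube, and let $H\succeq0$ be half the Hessian of $\tilde\omega$ there. Differentiating the density shows that $|H_{ij}|\le CR$, so $\|H\|\le CnR$. The second derivatives of $\tilde\omega$ grow at most quadratically. Scaling $u$ to zero and using dominated convergence therefore gives $u^\top Hu\ge q(u)$ for all $u\in E$.

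For $v=u+z$ with $u\in E$ and $z\perp E$,
$$q(u)\le u^\top Hu\le2v^\top Hv+2z^\top Hz\le2v^\top Hv+M|z|^2.$$
Thus $Q\preceq2H$, and $2\tilde\omega$ is admissible. □

**Lemma B.2 (Operations on matrices).** *Let $\Phi$ be any of $\mathrm{OPT}$, $\Gamma$, and $\mathrm{SDP}$.*

1. *$\Phi$ is positively homogeneous, and $\Phi(Q+Q')\le\Phi(Q)+\mathrm{SDP}(Q')$.*
2. *$\max\{\Phi(Q),\Phi(Q')\}\le\Phi(Q\oplus Q')\le\Phi(Q)+\Phi(Q')$.*
3. *If $B:\mathbb R^N\to\mathbb R^n$ averages the coordinates in each block of a partition into $n$ nonempty blocks, then $\Phi(B^\top QB)=\Phi(Q)$.*

*Proof.* Admissible functions can be scaled and added, and $\mathrm{OPT}$ and $\mathrm{SDP}$ are maxima of linear functions of $Q$. With $\Phi\le\mathrm{SDP}$, this gives part 1 and the upper bound in part 2. The lower bound follows by setting one block to zero. For part 3, averaging maps feasible points to feasible points, and $\omega\circ B$ is admissible whenever $\omega$ is. Restricting to points that are constant on blocks gives the reverse inequality. □

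### B.3 Proof of Theorem 4.2

*Proof.* The converse follows from Proposition 2.1, Theorem 3.2, and (2). For bounded $N$, the graph with all weights $+1$ proves the existence claim. Assume that $N$ is large, and put $r=\lfloor(\ln N)/30\rfloor$.

We use two matrices $A$, each with at most $\lceil e^{3r}\rceil$ rows and each satisfying
$$\|Ay\|_\infty\ge|y|/4\qquad\text{for all }y.\tag{8}$$
In both cases, take $E=\operatorname{im}A$, $q(Ay)=|y|^2$, and $M\ge32$ in (7). If $x=Ay+z$ lies in the cube and $z\perp E$, then $|y|\le4(1+|z|)$, so $|y|^2\le32+32|z|^2$. Together with (2), this gives
$$\mathrm{OPT}(Q)\le32,\qquad\Gamma(Q)\le\mathrm{SDP}(Q)\le Cr.\tag{9}$$

**A matrix with small $\Gamma$.** Let the rows of $A$ be a $\frac12$-net of the unit sphere of $\mathbb R^r$, of size $n_1\le5^r$. Then $\|Ay\|_\infty\ge|y|/2$. By duality, each $w\in\mathbb R^r$ equals $A^\top c$ for some $c$ with $\|c\|_1\le2|w|$. Let $c(w)$ be the such vector of least Euclidean norm. This map is semialgebraic and hence Borel.

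Use $a=b=c/16$ in (3). Then $\phi(w)=\psi(w)=w/16$, and for every state
$$g_\theta(y)=\tfrac1{256}\Big(y^\top\Sigma_\theta y+\sum_j\langle w_j,y\rangle^2\Big)=\tfrac1{256}|y|^2.$$
On $[-2,2]^{n_1}$, inequality (6) gives
$$F_\theta\le\tfrac14(|m|+\sqrt r)-\tfrac1{16}|m|^2\le\tfrac14(\sqrt r+1).$$
The state with $m=0$ and $J=0$ gives $\omega\ge-\sqrt r/4$. By Theorem 4.1, the function $256\omega$ satisfies the hypotheses of Lemma B.1 with $R=256\sqrt r$.

Let $Q_1$ be the matrix (7) with $M=C_0n_1R$. The rows of $A$ are feasible vectors for $\mathrm{SDP}(Q_1)$, with value $\operatorname{Tr}(A^\top Q_1A)=r$. Hence
$$\Gamma(Q_1)\le512\sqrt r,\qquad\mathrm{SDP}(Q_1)\ge r.\tag{10}$$

**A matrix with large $\Gamma$.** Now let $A$ have $\lceil e^{3r}\rceil$ rows and $r^2$ columns. Its entries are independent, take each of the values $\pm1$ with probability $1/(2r)$, and are otherwise zero. A row has more than $10r$ nonzero entries with probability at most $(e/10)^{10r}\le e^{-13r}$. With high probability, no row does.

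To verify (8), fix a unit vector $y$ and consider one row $v$. Tilt its law by independently replacing each $v_j$ with $\operatorname{sign}y_j$ with probability $|y_j|$. The likelihood ratio has second moment
$$\prod_j\big(1+(2r-1)y_j^2\big)\le e^{2r}.$$
Under the tilted law, $\langle v,y\rangle$ has mean one and is at most $\|y\|_1\le r$. It is therefore at least $\frac12$ with tilted probability at least $1/(2r)$. By Cauchy–Schwarz, under the original law,
$$\Pr\big(\langle v,y\rangle\ge\tfrac12\big)\ge e^{-2r}/(4r^2).$$
All rows fail this event with probability at most $\exp(-e^r/(4r^2))$. Take a union bound over a $\frac1{4r}$-net of the unit sphere, of size at most $(9r)^{r^2}$. Since every row has norm at most $r$, (8) holds with high probability.

Fix a matrix with both properties, and let $Q_2$ be (7) with $M=32$. A uniformly random column $u$ of $A$ has $u^\top Q_2u=1$ and $\mathbb E|u_i|\le10/r$. Lemma 3.1 gives
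$$\Gamma(Q_2)\ge r/30.\tag{11}$$

**Combining the matrices.** Put
$$Q=(1)\oplus\frac{\lambda\mu}rQ_1\oplus\frac\lambda rQ_2.$$
By (4), $\lambda\mu\le Cr$ and $\mu\le C\sqrt r$. Lemma B.2 and (9)–(11) give
$$\mathrm{OPT}(Q)\asymp1,\qquad\Gamma(Q)\asymp\lambda,\qquad\mathrm{SDP}(Q)\asymp\lambda\mu.$$

**Passing to $\pm1$ weights.** The dimension and the entries of $Q$ are $O(N^{1/10})$. Let $B$ average over nearly equal blocks of $N$ coordinates, and put $\overline W=N^{8/5}B^\top QB$. Its entries are $O(N^{-1/10})$, so they lie in $[-1,1]$.

For $i<j$, choose independent signs $W_{ij}=W_{ji}$ with means $\overline W_{ij}$, and set $W_{ii}=0$. A symmetric matrix with independent, centered, uniformly bounded entries above a zero diagonal has norm $O(\sqrt N)$ with high probability (Vershynin, 2018, Section 4.4). The diagonal of $\overline W$ has norm at most one. Hence some outcome satisfies
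$$\mathrm{SDP}\big(\pm(W-\overline W)\big)\le N\|W-\overline W\|=O(N^{3/2}).$$
Lemma B.2 now gives $\Phi(W)=N^{8/5}(\Phi(Q)+o(1))$ for each of the three functionals. □

## C HARDNESS PROOFS

A Label Cover instance consists of a $d$-regular graph on a vertex set $V$ and a map $\pi_{ev}:[r]\to[r']$ for each edge $e$ and endpoint $v$. A labeling $\ell$ satisfies $e=uv$ if $\pi_{eu}(\ell(u))=\pi_{ev}(\ell(v))$.

We use the following theorem of Guruswami et al. (2012), as stated by Briët et al. (2015, Theorem 2.1). For all $\zeta,\gamma>0$, there are constants $r,r'$ and $t$, with $t$ depending only on $\zeta$, such that it is NP-hard to distinguish:

- **YES:** some labeling satisfies every edge;
- **NO:** every labeling satisfies less than a $\zeta$ fraction of the edges.

Moreover, every fiber of every $\pi_{ev}$ has at most $t$ elements. For each $v$ and each pair $i\ne j$, at most a $\gamma$ fraction of the edges at $v$ have $\pi_{ev}(i)=\pi_{ev}(j)$.

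Following those works, let $\mathcal H$ be the space of families $(y_v)_{v\in V}$ in $\mathbb R^r$ such that
$$\sum_{i\in\pi_{eu}^{-1}(c)}y_{ui}=\sum_{i\in\pi_{ev}^{-1}(c)}y_{vi}\qquad\text{for all }e=uv\text{ and }c\in[r'].$$

### C.1 Node Weights for NO Instances

**Lemma C.1 (Light weights control large coordinates).** *For every $\eta>0$, one can choose $\zeta$ and $\gamma$ so that each NO instance has weights $p_v\ge0$ of average at most $\eta$ satisfying*
$$\sum_v\|y_v\|_\infty^2\le\sum_vp_v|y_v|^2\qquad\text{for all }y\in\mathcal H.$$

*Proof.* Put $\rho=\sqrt\zeta$. Call $U\subseteq V$ *dense* if some labeling satisfies at least $\rho d|U|$ edges inside $U$. Disjoint unions of dense sets are dense. Let $B$ be a maximal dense set, possibly empty. Then no nonempty subset of $V\setminus B$ is dense, and the NO condition gives $|B|\le\rho|V|/2$. Let $\beta_v$ be the fraction of edges at $v$ that touch $B$. The average of $\beta_v$ is at most $\rho$.

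Fix $y\in\mathcal H$ and a parameter $D\ge1$. Write $\nu(s)=\#\{v:|y_v|\ge s\}$ and $V_1=\{v:\|y_v\|_\infty\ge1\}$. Among the $d|V_1|$ incidences $(v,e)$ with $v\in V_1$, discard in turn those for which:

1. The edge $e$ touches $B$. There are at most $d\sum_{v:|y_v|\ge1}\beta_v$ of these.
2. An endpoint $w$ has $|y_w|\ge D$. There are at most $2d\,\nu(D)$ of these.
3. For an endpoint $w$, the map $\pi_{ew}$ is not injective on $\{i:|y_{wi}|\ge1/(4t)\}$. This set has at most $(4tD)^2$ elements, so there are at most $d\gamma(4tD)^4\nu(1/(4t))$ of these.

We decode the remaining incidences as in Briët et al. (2015, Proposition 3.8). Let $e=uv$ and $|y_{vi}|\ge1$. The sum of $y_v$ over the fiber containing $i$ has absolute value at least $3/4$. The matching fiber at $u$ has the same sum, and at most one of its entries has magnitude at least $1/(4t)$. It therefore contains an entry of magnitude at least $1/2$.

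Let $U$ consist of the vertices $w\notin B$ with $|y_w|<D$ and $\|y_w\|_\infty\ge1/2$. Label each $w\in U$ independently and uniformly from $\{i:|y_{wi}|\ge1/2\}$, a set of size at most $4D^2$. Each remaining edge lies inside $U$ and is satisfied with probability at least $1/(16D^4)$. No labeling satisfies more than $\rho d|U|$ edges inside $U$, so at most $32D^4\rho d\,\nu(1/2)$ incidences remain. Consequently,
$$|V_1|\le\sum_{v:|y_v|\ge1}\beta_v+2\nu(D)+\gamma(4tD)^4\nu\big(\tfrac1{4t}\big)+32D^4\rho\,\nu\big(\tfrac12\big).$$

Apply this inequality to $y/\sqrt s$ and integrate over $s\in(0,\infty)$. The result is the claimed inequality with
$$p_v=\beta_v+2D^{-2}+\gamma(4t)^6D^4+128D^4\rho.$$
Choose $D$ large, then $\zeta$ small, and then $\gamma$ small. This order is possible because $t$ depends only on $\zeta$. □

### C.2 A Generator for One Vertex

Let the rows of $A\in\mathbb R^{2^r\times r}$ be all the sign vectors, so that $|Ay|^2=2^r|y|^2$.

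**Lemma C.2 (Curvature in spread directions).** *For every $K\ge1$, there is a constant $C_K$, independent of $r$, with the following property. There is a convex function $\omega_0$ on $\mathbb R^{2^r}$, with at most quadratic growth and range at most $24/K$ on $[-2,2]^{2^r}$, such that*
$$\mathbb E\,\omega_0(x+\xi Ay)\ge\omega_0(x)+|y|^2-C_K\|y\|_\infty^2$$
*for all $x$ in that cube and all $y$ in a fixed neighborhood of zero.*

*Proof.* For $w\ne0$, let $c(w)$ be $\|w\|_\infty$ times the probability vector of the product distribution on $\{\pm1\}^r$ with mean $w/\|w\|_\infty$. Put $c(0)=0$. Then $A^\top c(w)=w$ and $\|c(w)\|_1=\|w\|_\infty$.

Obtain $w^\flat$ from $w$ by setting to zero the coordinates of magnitude greater than $|w|/(8K)$. Then $\|w-w^\flat\|_1\le8K|w|$. In (3), use
$$a(z)=Kc(\sin z),\qquad b(w)=Kc(w^\flat),$$
with the sine applied entrywise. These readouts meet the requirements of Section 4.1, with $\phi(z)=K\sin z$ and $\psi(w)=Kw^\flat$.

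On the stated cube, (6) gives $F_\theta\le2K-|\theta|^2/16$, and the state with $m=0$ and $J=0$ gives $\omega\ge-2K$. Thus $\omega$ has range at most $4K$, and only states with $|\theta|^2\le64K$ matter in the supremum.

For such a state, put $s_i=1-(\Sigma_\theta)_{ii}\in[0,1]$. Then $D_\theta=Ke^{-1/2}T$, where $T$ is diagonal with $T_{ii}=e^{s_i/2}\cos m_i$. Since $|T_{ii}-1|\le s_i+m_i^2$, we have $|y-Ty|\le|\theta|^2\|y\|_\infty$. It follows that
$$|\Sigma_\theta^{1/2}y|^2\le\frac{2e}{K^2}|\Sigma_\theta^{1/2}D_\theta^\top y|^2+2|\theta|^4\|y\|_\infty^2.$$
Also,
$$\langle w_j,y\rangle^2\le\frac2{K^2}\langle\psi(w_j),y\rangle^2+128K^2|w_j|^2\|y\|_\infty^2.$$
Adding these inequalities gives
$$|y|^2\le\frac6{K^2}g_\theta(y)+C_K\|y\|_\infty^2,\qquad C_K=2^{14}K^3.$$
By Theorem 4.1, $\omega_0=6\omega/K^2$ has the required properties. □

### C.3 Proof of Theorem 5.1

*Proof.* Fix an integer $K\ge\max\{2,102/\varepsilon\}$. Choose $\zeta$ and $\gamma$ by Lemma C.1 with $\eta=1/(4KC_K)$. Given an instance, put $n=2^r|V|$ and
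$$E=\{(Ay_v)_{v\in V}:y\in\mathcal H\}\subseteq\mathbb R^n,\qquad q(u)=|u|^2/n.$$
Let $Q$ be (7) with $M=25C_0n$. This matrix is rational and computable in polynomial time.

**YES instances.** A satisfying labeling $\ell$ gives $(e_{\ell(v)})_v\in\mathcal H$, where $e_i$ is the $i$-th standard basis vector. Its image in $E$ is a sign vector, so $\mathrm{OPT}(Q)\ge1$.

**NO instances.** With the weights from Lemma C.1, define
$$\Omega(x)=\frac1{|V|}\sum_v\Big(\omega_0(x_v)+C_K\,p_v\,2^{-r}|x_v|^2\Big).$$
This function is convex, and its range on $[-2,2]^n$ is at most $24/K+4C_K\eta=25/K$. For $x$ in that cube and small $u=(Ay_v)_v\in E$, Lemmas C.2 and C.1 give
$$\mathbb E\,\Omega(x+\xi u)-\Omega(x)\ge\frac1{|V|}\sum_v\Big(|y_v|^2-C_K\|y_v\|_\infty^2+C_Kp_v|y_v|^2\Big)\ge q(u).$$
Lemma B.1 yields $\Gamma(Q)\le50/K$.

**Removing the diagonal.** Replicate every coordinate $T=1+\lceil K\sum_i|Q_{ii}|\rceil$ times as in Lemma B.2. This number is polynomial in $n$. The diagonal entries of the resulting matrix have total magnitude $\sum_i|Q_{ii}|/T\le1/K$. By Lemma B.2, deleting them changes $\mathrm{OPT}$ and $\Gamma$ by at most $1/K$.

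Double the weights and discard isolated vertices to obtain $W$. In the YES case, $\Gamma(W)\ge\mathrm{OPT}(W)\ge2(1-1/K)\ge1$. In the NO case, $\Gamma(W)\le102/K\le\varepsilon$. Proposition 2.1 transfers this gap to $\mathcal C_\star$ with a loss of at most a factor of two. □
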